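\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vs}{V_{\mathrm{seq}}}
\newcommand{\st}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{The value of the caching game with an arbitrary threshold,\\ up to a polynomial factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hider buries $k$ objects in $n$ locations, using a total depth of at most $1$. A Searcher with digging budget $h<n$ wins if he recovers at least $j$ of them. Earlier solutions of this caching game concern small instances or thresholds $j\ge k-1$. We determine the value for all $j$ and $k$ and all real $h\ge h_0>1$, up to a factor $(1+n/h)^C$, where $C$ depends only on $h_0$. To this accuracy the game is equivalent to a one-player problem: split the objects into piles so as to minimize the probability of losing at least $j$ objects, when the $i$th pile is lost independently with probability $\min\{1,ih/(n+i-1)\}$. It follows that if $h$, $n/h$ and $kh/n$ tend to infinity and $j/k\to\alpha$, then the value is $\exp\{-(\alpha+(1-\alpha)\ln(1-\alpha)+o(1))\,n/h\}$. In the same range of budgets and to the same accuracy, we show that the Searcher never needs to return to a location, and we find the value when he cannot adapt his search at all.
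\end{abstract}
{\bf Keywords:} search, caching, zero-sum game, accumulation game, large deviations

\section{Introduction}

The caching game of Alpern \emph{et al.} \cite{AFOL,AFLC} models a hoarder who needs a certain part of his store to survive a raid. Spreading the store over many sites limits the damage done by any one discovery. But digging takes effort, so many caches must be shallow caches, and these are cheap to look for. The question behind the model is how this conflict should be resolved, and how the chance of survival depends on the strength of the raider and on the amount the hoarder can afford to lose.

Most subsequent work has treated the extreme case in which the hoarder needs to keep only one object. Even then exact solutions are irregular. Cs\'oka and Lidbetter \cite{CL} completed the solution for $2$ objects in $4$ locations, where the value is a step function of the Searcher's budget with ten steps. They recommended an asymptotic approach. They also drew attention to two variants, one in which the Searcher may not return to a location and one in which he must fix his whole plan in advance.

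In this paper we give an asymptotic solution for any number of objects and any threshold, both for the original game and for these two variants. We assume that the ratio $h$ of the Searcher's budget to the Hider's is bounded away from $1$, and we find the value up to a factor polynomial in $1+n/h$, where $n$ is the number of locations. The factor does not depend on the number of objects or on the threshold. When there are many objects and the Searcher needs a fixed proportion of them, the value is exponentially small in $n/h$, so the result gives the exponent with only a logarithmic error. It is not informative when the number of objects, or $n/h$, stays bounded.

The idea is to replace the constraints of the game by prices on depth and on objects. The locations then decouple, and the problem for one location can be solved exactly. We then show that restoring the constraints costs each player only a polynomial factor. Section \ref{sec:main} states the results and carries out these two steps, and Section \ref{sec:explicit} derives the explicit formulas.

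\section{Related literature}

Let $k$ be the number of objects and $j$ the number the Searcher must find. The game comes from \cite{AFOL,AFLC}, where small cases are solved. For $j=k$, Cs\'oka and Lidbetter \cite{CL} showed that the value is $1/\binom{n+k-1}{k}$ if $h<1+1/k$, and that it is asymptotic to $h/n$ if $k=2$ and $h\ge n/2$. Their Searcher strategy for the second result visits the locations one at a time, as ours does.

Still for $j=k$, Cs\'oka \cite{Csoka} proved the upper bound $h^k/\binom{n+k-1}{k}$ and showed that it is attained when $k=2$ and $h\le(n+1)/2$ is an integer. He also solved the limit game in which $n,h\to\infty$ with $n/h\ge k$ fixed. P\'alv\"olgyi \cite{Pal} proved that the bound is attained for integer $h$ when $n$ is large in terms of $k$ and $h$. J\'anosik \emph{et al.} \cite{JMSZ} extended this to $n\ge k(h-1)+1$ for $k\le3$, and showed that for fixed $n$ and $h\ge2$ the value stays positive as $k\to\infty$.

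Much less is known for $j<k$. Cs\'oka \cite{Csoka} has a result for $j=k-1$ in a double limit with $k$ fixed, and P\'alv\"olgyi \cite{Pal} lists general thresholds among his open questions. We know of no earlier determination of the exponential rate for a fixed ratio $j/k<1$. Lidbetter \cite{Lid} allows a general threshold in a different model, where the depth of a cache equals the amount of material in it.

Caching games grew out of the accumulation games of Kikuta and Ruckle \cite{KR}. These lead to optimizing tail probabilities of weighted sums of identically distributed Bernoulli variables \cite{Csoka,FMP}. Theorem \ref{thm:piles} shows that introducing depth leads to a problem of the same kind, with a particular sequence of unequal probabilities.

Our proofs use exponential tilting and the Chernoff bound, which are standard in large deviation theory \cite{DZ}. Our Hider measures each depth from the object above it and makes the Searcher indifferent about where to dig; both ideas appear for $j=k$ in \cite{Csoka}. The Searcher's rule in Lemma \ref{lem:oneS} is modeled on hedging arguments from mathematical finance.

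\section{The model and main results}
\label{sec:main}

\subsection{Game definition and example}

The Hider places $k\ge1$ objects at non-negative depths in $n$ locations. Objects at the same depth in the same location form a \emph{pile}. The \emph{depth of a location} is that of its deepest object, or $0$ if it is empty, and these $n$ depths must sum to at most $1$. The Searcher digs a total distance of at most $h$ and sees each object when he reaches it. He wins if he finds at least $j$ objects, that is, if he leaves at most
\[
\ell=k-j,\qquad 0\le\ell\le k .
\]
The payoff is the probability that he wins.

An \emph{adaptive} Searcher may move freely between locations in response to what he sees, and may dig in several at once. We write $V$ for the value in this case. We write $\Vs$ if he is adaptive but may not return to a location he has left, and $V^\circ$ if he is \emph{non-adaptive}, meaning that he chooses all $n$ depths beforehand. Thus $V^\circ\le\Vs\le V$. We construct strategies for both players, so our estimates apply to both the upper and the lower values.

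Fix $h_0>1$. \emph{Throughout the paper we assume $h_0\le h<n$}, and we put
\[
N=1+\frac nh>2,\qquad \kappa=\frac h{h-1},\qquad m=\frac n{h-1}\le\kappa N .
\]
Constants in $O(\cdot)$ depend only on $h_0$; in particular $\kappa=O(1)$. We write $x\lesssim y$ if $x\le N^{O(1)}y$, and $x\approx y$ if $x\lesssim y\lesssim x$.

An example suggests the form of the answer. Suppose that $h$ is an integer, that the Hider puts $r\le n/h$ piles in different locations at depths $y_1>\dots>y_r$, and that the Searcher is told these depths. He can afford to dig $h$ random locations to depth $y_1$, another $h$ to depth $y_2$, and so on. He then finds the $i$th deepest pile with probability $ih/n$. We shall see that, with a correction for piles sharing a location, these probabilities govern the game even though the Searcher is told nothing.

\subsection{New results for an arbitrary threshold}

Let $\xi_1,\xi_2,\ldots$ be independent Bernoulli variables with
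\[
\Prob(\xi_i=1)=p_i=\min\Big\{1,\frac{ih}{n+i-1}\Big\}.
\]

\begin{thm}
\label{thm:piles}
For $h_0\le h<n$ and all $k$ and $j$,
\[
V\approx\Vs\approx\min_w\ \Prob\Big(\sum_i w_i\xi_i\ge j\Big),
\]
where the minimum is over sequences of non-negative integers $w_1,w_2,\ldots$ with sum $k$.
\end{thm}

For $j=k$ the minimum is $p_1\cdots p_k$, which is $h^k/\binom{n+k-1}{k}$ when $n\ge k(h-1)+1$. This agrees with the known exact values. When there are many objects, there is a closed formula for every threshold. For $0\le\alpha\le1$, with $0\ln0=0$, let
\[
I(\alpha,h)=\frac{(1-\alpha)\ln(1-\alpha)-(h-\alpha)\ln(1-\alpha/h)}{h-1}.
\]

\begin{thm}
\label{thm:many}
Let $h_0\le h<n$. If $k\ge N^2$ then $V\approx e^{-nI(j/k,h)}$. If $k\ge2m$ then
\[
\ln V=-nI(j/k,h)+O\Big(\ln N+\frac{N^2}k\ln\frac km\Big).
\]
In particular, if $h$, $n/h$ and $kh/n$ tend to infinity and $j/k\to\alpha$, then
\[
-\frac hn\ln V\longrightarrow\alpha+(1-\alpha)\ln(1-\alpha).
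\]
\end{thm}

Both results follow from a variational formula that also covers the non-adaptive game. For $\theta\ge0$, $\nu>0$ and $0<g\le1$, define
\begin{equation}
\label{eq:S}
S_{\theta,\nu}(g)=\max_{w=0,1,2,\ldots}\big\{-\nu w-\ln\big(g+(1-g)e^{-\theta w}\big)\big\}.
\end{equation}
For a function $f$ on $(0,1]$ let
\[
\Lambda[f]=\int_0^1\frac{h\,f(g)}{(h-g)^2}\,dg,\qquad
\Lambda^\circ[f]=\ln\int_0^1e^{f(g)/h}\,dg .
\]
Put $\Lambda(\theta,\nu)=\Lambda[S_{\theta,\nu}]$ and
\[
\varphi(\theta,\nu)=\nu k-\theta\ell+n\Lambda(\theta,\nu),\qquad
R=\sup_{\theta\ge0}\,\inf_{\nu>0}\varphi(\theta,\nu).
\]
Define $R^\circ$ in the same way from $\Lambda^\circ$.

\begin{thm}
\label{thm:R}
For $h_0\le h<n$ and all $k$ and $j$, we have $V\approx\Vs\approx e^{-R}$ and $V^\circ\approx e^{-R^\circ}$.
\end{thm}

We prove Theorem \ref{thm:R} using five lemmas. A statement said to hold \emph{in both models} holds as written for the adaptive Searcher, and holds for the non-adaptive Searcher with $\Lambda^\circ,R^\circ,V^\circ$ in place of $\Lambda,R,V$.

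Note that $0\le S_{\theta,\nu}(g)\le\ln(1/g)$. In both models the functional $\Lambda$ is monotone and convex, with $\Lambda[\ln(1/g)]=\ln\kappa\le1/(h-1)$, and
\begin{equation}
\label{eq:shift}
n\Lambda[f-x]\ge n\Lambda[f]-mx\qquad\text{for constants }x\ge0 .
\end{equation}
Hence $\Lambda(\theta,\nu)$ is non-decreasing in $\theta$, and non-increasing and convex in $\nu$. Also $0\le n\Lambda(\theta,\nu)\le m$ and $0\le R\le m$.

The first lemma compares $R$ with its analogue for divisible material. For $\beta\ge0$ let
\[
\Psi_\beta(g)=\sup_{v\ge0}\big\{-\beta v-\ln\big(g+(1-g)e^{-v}\big)\big\},\qquad J(\beta)=n\Lambda[\Psi_\beta].
\]
Explicitly, with $\alpha=1-\beta$, we have $\Psi_\beta(g)=\alpha\ln\frac\alpha g+(1-\alpha)\ln\frac{1-\alpha}{1-g}$ for $g<\alpha$, and $\Psi_\beta(g)=0$ otherwise. The function $J$ is convex and non-increasing, and vanishes for $\beta\ge1$.

\begin{lemma}
\label{lem:J}
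In both models,
\begin{enumerate}[(i)]
\item $J(\beta)-J(\beta+x)\le mx(2+\ln(1/x))$ for $\beta\ge0$ and $0<x\le1$;
\item $J(\ell/(k-m))\le R\le J(\ell/k)$ if $k>m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By convexity we may take $\beta=0$, where $J(0)=n\ln\kappa$. The choice $v=\ln(1/(xg))$ gives $\Psi_x(g)\ge(1-x)\ln(1/g)-x(1+\ln(1/x))$. The value of the functional at $(1-x)\ln(1/g)$ is $(1-x)\ln\kappa$ in the adaptive model and $\ln(h/(h-1+x))$ in the other. Both are at least $\ln\kappa-x/(h-1)$. Now apply (\ref{eq:shift}).

(ii) Let $\theta>0$ and $\nu=\beta\theta$. Rounding $v/\theta$ up to an integer shows that $\Psi_\beta-\nu\le S_{\theta,\nu}\le\Psi_\beta$. Therefore
\[
\theta\big(\beta(k-m)-\ell\big)+J(\beta)\le\varphi(\theta,\beta\theta)\le\theta(\beta k-\ell)+J(\beta).
\]
Letting $\beta$ decrease to $\ell/k$ gives the upper bound on $R$. For the lower bound, take $\beta_0>\ell/(k-m)$. If $J(\beta_0)>0$, choose $\theta>0$ so that $-\theta(k-m)$ is a subgradient of $J$ at $\beta_0$. The left side above is then at least $J(\beta_0)$ for all $\beta$, so $R\ge J(\beta_0)$. This also holds if $J(\beta_0)=0$. Since $J$ is continuous by (i), the bound follows.
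\end{proof}

\subsection{Strategies for a single location}

We first record some properties of $S=S_{\theta,\nu}$. Put $\mu=\theta-\nu$ and $a_w=e^{\theta w}-1$, so that the expression maximized in (\ref{eq:S}) is $\mu w-\ln(1+ga_w)$. If $\mu\le0$ then $S=0$. Suppose $\mu>0$ and let $g_0=(e^\mu-1)/(e^\theta-1)\in(0,1)$. Comparing consecutive terms shows that the least maximizer is
\[
w(g)=\max\Big\{0,\Big\lceil\frac1\theta\ln\frac{g_0(1-g)}{(1-g_0)g}\Big\rceil\Big\}.
\]
Write $a(g)=a_{w(g)}$. The function $S$ is continuous and piecewise smooth, and
\begin{equation}
\label{eq:facts}
e^{\mu w(g)-S(g)}=1+ga(g),\qquad -S'(g)=\frac{a(g)}{1+ga(g)}\le\frac1g,\qquad \nu w(g)+S(g)\le\ln\frac1g .
\end{equation}
It decreases strictly from $\infty$ to $0$ on $(0,g_0]$ and vanishes on $[g_0,1]$. Let $\Gamma:[0,\infty)\to(0,g_0]$ be its inverse. Then $\Gamma'\le-\Gamma$, and
\begin{equation}
\label{eq:Gamma}
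\Gamma(s)\text{ is the least }g\text{ such that }1+ga_w\ge e^{\mu w-s}\text{ for all }w .
\end{equation}

For a single location, $W$ will denote the number of objects in it and $D$ its depth.

\begin{lemma}
\label{lem:oneH}
In both models, for all $\theta,\nu>0$ there is a distribution $\pi_{\theta,\nu}$ on the contents of one location, with unrestricted $W$ and $D$, that has the following properties.
\begin{enumerate}[(i)]
\item Fill the locations independently from distributions $\pi_{\theta,\nu_1},\ldots,\pi_{\theta,\nu_n}$. If the Searcher digs a total of at most $t$, the number $F$ of objects he finds satisfies $\E e^{\theta F}\le e^t$.
\item $\E e^{\mu W-hD}=e^{\Lambda(\theta,\nu)}$.
\item Let $\tilde\pi_{\theta,\nu}$ have density $e^{\mu W-hD-\Lambda(\theta,\nu)}$ with respect to $\pi_{\theta,\nu}$, and let $\varepsilon=1/(4\kappa^3)$. Under $\tilde\pi_{\theta,\nu}$ we have $\E e^{\varepsilon(\nu W+hD)}\le1+1/h$.
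\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu\le0$, leave the location empty. Assume $\mu>0$ and write $\Lambda=\Lambda(\theta,\nu)$.

\medskip\noindent\textbf{Case (a): adaptive Searcher.} Define a decreasing bijection from $(0,g_0]$ to $[0,\infty)$ by
\[
y(g)=\int_g^{g_0}\frac{-S'(x)}{h-x}\,dx ,
\]
and note that $hy(g)\le\kappa S(g)$. Generate piles from the surface downwards. When the distance from the previous pile (or from the surface) is $y(g)$, a new pile occurs at rate $1/a(g)$. It has $w(g)$ objects, and we call $g$ its \emph{type}. Thus larger piles follow longer gaps.

Let $F_z$ count the objects down to depth $z$. Between piles, $e^{\theta F_z-z}$ decays at rate $1$. At rate $1/a(g)$, which is bounded, it is multiplied by $1+a(g)$. So it is a non-negative local martingale, and hence a supermartingale. For any $\eta>0$, a search of length $t$ can be imitated by one that digs in steps of length $\eta$, one location at a time, and has length at most $t+n\eta$: keep each location dug to the next multiple of $\eta$. By independence, the product of the $n$ supermartingales is a supermartingale along these steps. Thus $\E e^{\theta F}\le e^{t+n\eta}$, and (i) follows.

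Since $1/(1+xa(x))=1+xS'(x)$, the probability that a gap exceeds $y(g)$ is
\[
G(g)=\exp\Big(-\int_g^{g_0}\frac{1+xS'(x)}{h-x}\,dx\Big)=\frac{h-g_0}{h-g}\,e^{hy(g)-S(g)} .
\]
Integration by parts gives $\int_0^{g_0}-xS'(x)/(h-x)\,dx=\Lambda$, so the probability that there is no further pile is $G(0+)=(1-g_0/h)e^\Lambda$. The type of the next pile has density $G(g)/((1+ga(g))(h-g))$. By (\ref{eq:facts}), multiplying this density by $e^{\mu w(g)-hy(g)}$ gives
\begin{equation}
\label{eq:tilted}
\frac{h-g_0}{(h-g)^2},\qquad 0<g<g_0,
\end{equation}
which has integral $\rho=g_0/h$. Summing over the number of piles, $\E e^{\mu W-hD}=\sum_{r\ge0}\rho^r(1-\rho)e^\Lambda=e^\Lambda$. This is (ii).

Under $\tilde\pi_{\theta,\nu}$, each successive pile has type density (\ref{eq:tilted}), which is at most $\kappa/h$, and the process stops with probability $1-\rho\ge1/\kappa$. By (\ref{eq:facts}), a pile of type $g$ adds at most $\kappa\ln(1/g)$ to $\nu W+hD$. The expectation in (iii) is therefore at most $(1-\rho)/(1-\rho-\Delta)$, where
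\[
\Delta=\frac\kappa h\int_0^1(g^{-\varepsilon\kappa}-1)\,dg\le\frac{2\varepsilon\kappa^2}h\le\frac{1-\rho}{2h}.
\]
This proves (iii).

\medskip\noindent\textbf{Case (b): non-adaptive Searcher.} For $0<g<g_0$ let $f(g)=e^{S(g)/h}/(h(1+ga(g)))$. Then $fa=-(e^{S/h})'$, so integration by parts gives $\int gfa=e^\Lambda-1$. Also $\int f(1+ga)\le e^\Lambda/h$, and hence $\int f\le1$. With density $f(g)$, bury a single pile of $w(g)$ objects at depth $S(g)/h$. With the remaining probability, leave the location empty.

Digging to a fixed depth $z$ gives $\E e^{\theta F_z}=1+\int_{\{S\le hz\}}fa=e^z$, and (i) follows by independence. A pile has $e^{\mu W-hD}=1+ga(g)$, so $\E e^{\mu W-hD}=1+\int gfa=e^\Lambda$. Finally, the density of $g$ under $\tilde\pi_{\theta,\nu}$ is at most $g^{-1/h}/h$, and $\nu W+hD\le\ln(1/g)$. The expectation in (iii) is thus at most
\[
1+\frac1h\int_0^1g^{-1/h}(g^{-\varepsilon}-1)\,dg=1+\frac{\varepsilon\kappa^2}{h(1-\varepsilon\kappa)}\le1+\frac1h.\qedhere
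\]
\end{proof}

The next lemma gives a rule for the Searcher with the same constant $\Lambda(\theta,\nu)$. The parameter $c$ is the price he puts on digging.

\begin{lemma}
\label{lem:oneS}
In both models, for all $\theta\ge0$ and $\nu,c>0$ there is a randomized rule for digging one location with the following properties. Let the location hold any finite set of objects at positive depths. Let $T$ be the depth dug and $U$ the number of objects left.
\begin{enumerate}[(i)]
\item $\E e^{-\theta U-cT}\ge e^{-\nu W-chD-\Lambda(\theta,\nu)}$.
\item Define the \emph{tilted law} of $(T,U)$ by reweighting in proportion to $e^{-\theta U-cT}$. Under this law, the \emph{waste} $\max\{0,T-D\}$ is stochastically dominated by an exponential variable of rate $c(h-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu\le0$, take $T=0$. Assume $\mu>0$ and write $\Lambda=\Lambda(\theta,\nu)$.

\medskip\noindent\textbf{Case (a): adaptive Searcher.} As he digs, the Searcher keeps track of a number $s_z$, with $s_0=0$. Between piles it satisfies $s'=c(h-\Gamma(s))$. On finding a pile of $w$ objects, he replaces $s$ by
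\[
s^+=s+\ln(1+\Gamma(s)a_w)-\mu w ,
\]
which is non-negative by (\ref{eq:Gamma}). Let $F_z$ count the objects down to depth $z$, and put
\[
Z_z=e^{\theta F_z-cz},\qquad Y_z=e^{\mu F_z-chz+s_z},\qquad H_z=\Gamma(s_z)Y_z/Z_z .
\]
These functions are right-continuous, and $H_0=g_0<1$.

We claim that $H$ is decreasing. Between piles, $\Gamma'\le-\Gamma$ gives
\begin{equation}
\label{eq:decay}
(\ln H)'=\frac{\Gamma'}\Gamma\,c(h-\Gamma)+c(1-\Gamma)\le-c(h-1).
\end{equation}
At a pile of size $w$, let $g=\Gamma(s)$ and $q=ge^{\theta w}/(1+ga_w)$. For every integer $v\ge0$, (\ref{eq:Gamma}) gives
\[
1+qa_v=\frac{1+ga_{w+v}}{1+ga_w}\ge\frac{e^{\mu(w+v)-s}}{1+ga_w}=e^{\mu v-s^+}.
\]
Hence $\Gamma(s^+)\le q$. The pile multiplies $Y$ by $1+ga_w$ and $Z$ by $e^{\theta w}$, so it multiplies $H$ by $\Gamma(s^+)/q\le1$. This proves the claim.

The rule is to draw a uniform number from $(0,1)$ and to stop as soon as $H_z$ is at most this number. Then $\Prob(T>z)=H_z$. Both between piles and at piles we have $dY_z=H_{z-}\,dZ_z$, so
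\[
\E Z_{\min\{T,t\}}=1+\int_{(0,t]}H_{z-}\,dZ_z=Y_t .
\]
Let $t\to\infty$, using bounded convergence. Below depth $D$ we have $(\ln Y)'=-c\Gamma(s)$, and therefore
\[
\E Z_T=Y_D\exp\Big(-\int_{s_D}^\infty\frac{\Gamma(s)\,ds}{h-\Gamma(s)}\Big)\ge e^{\mu W-chD-\Lambda}.
\]
Here we used $s_D\ge0$ and $\int_0^\infty\Gamma/(h-\Gamma)\,ds=\Lambda$, which follows on substituting $s=S(g)$ and integrating by parts. Dividing by $e^{\theta W}$ gives (i).

By (\ref{eq:decay}), $\Prob(T>D+x\mid T>D)\le e^{-c(h-1)x}$. On the event $T>D$ the tilting factor is $e^{-cT}$. This decreases in $T$, so tilting can only reduce the conditional probability. This proves (ii).

\medskip\noindent\textbf{Case (b): non-adaptive Searcher.} Draw $g\in(0,1)$ with density $e^{S(g)/h-\Lambda}$ and take $T=S(g)/(ch)$. Let $\gamma=\Gamma(chD)$. If $g\le\gamma$ then $U=0$, so by (\ref{eq:S}),
\[
\E e^{-\theta U-cT}\ge e^{-\Lambda}\big(\gamma+(1-\gamma)e^{-\theta W}\big)\ge e^{-\Lambda-\nu W-S(\gamma)} .
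\]
This is (i). Under the tilted law, given $T>D$, the variable $g$ is uniform on $(0,\gamma)$. The conditional probability that $T>D+x$ is thus $\Gamma(chD+chx)/\Gamma(chD)\le e^{-chx}$, which gives (ii).
\end{proof}

\subsection{The Hider's strategy}

To restore the constraints we change the prices gradually, in one block of locations at a time. Given $L$ blocks numbered $r=0,\ldots,L-1$ and an integer $u\ge0$, write
\[
\st ur=\lfloor(u+r)/L\rfloor .
\]
Each of these $L$ numbers equals $\st u0$ or $\st u0+1$, and all equal $a$ when $u=aL$. Passing from $u$ to $u+1$ raises exactly one of them, from $\st u0$ to $\st u0+1$.

In the next two proofs $M=\lceil N^{C_0}\rceil$, where $C_0$ is sufficiently large in terms of $h_0$. The constants in bounds written $O(\ln M)$ do not depend on $C_0$.

\begin{lemma}
\label{lem:upper}
In both models, $V\lesssim e^{-R}$.
\end{lemma}

\begin{proof}
We first prove that $V\lesssim ke^{-R}$. Since $\inf_\nu\varphi(0,\nu)=0$, it is enough to fix $\theta>0$ and show that $V\lesssim k\exp(-\inf_\nu\varphi(\theta,\nu))$.

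Divide the locations into $L\le N$ blocks of size at most $2h$. For $0\le u\le L(M-1)$, let $\pi^u$ be the product distribution that uses $\pi_{\theta,\nu}$ with $\nu=(1+\st ur)/k$ in each location of block $r$. Define $\tilde\pi^u$ likewise from $\tilde\pi_{\theta,\nu}$.

For each block and each $\nu\in\{1/k,\ldots,M/k\}$, sample the contents of the block independently from $\tilde\pi_{\theta,\nu}$. These samples give, for every $u$, a configuration with law $\tilde\pi^u$. Let
\[
B=\varepsilon^{-1}\big(2+\ln(2LM)\big)=O(\ln M).
\]
By Lemma \ref{lem:oneH}(iii) and Markov's inequality, with probability at least $1/2$ the sum of $\nu W+hD$ over each sampled block is at most $B$. Suppose this happens.

From now on $W$ and $D$ denote totals over a configuration. Every configuration has $hD\le LB\le M$, and the last one has $W\le LBk/M\le k$. Let $u$ be the least index with $W\le k$, and let $\nu$ be the smallest parameter in use at index $\max\{u-1,0\}$. All parameters at index $u$ lie in $[\nu,\nu+1/k]$, and
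\[
\nu(k-W)\le B .
\]
Indeed, if $u=0$ then $\nu=1/k$. Otherwise configuration $u-1$ has more than $k$ objects, and it differs from configuration $u$ in only one block, where it has at most $B/\nu$ objects.

By the pigeonhole principle there are fixed integers $u$, $k'\le k$ and $1\le t\le M+1$ such that $\nu(k-k')\le B$ for the corresponding $\nu$, and such that the event
\[
\mathcal E=\{W=k',\ t-1\le hD<t\}
\]
has $\tilde\pi^u(\mathcal E)\gtrsim1/k$. Undoing the tilt, we obtain
\begin{align*}
\pi^u(\mathcal E)&\ge\tilde\pi^u(\mathcal E)\exp\big(n\Lambda(\theta,\nu+1/k)-\theta k'+\nu k'+t-1\big)\\
&\ge\tilde\pi^u(\mathcal E)\exp\big(\varphi(\theta,\nu+1/k)-\theta(k'-\ell)+t-B-2\big).
\end{align*}

The Hider draws a configuration from $\pi^u$ conditioned on $\mathcal E$, multiplies all depths by $h/t$, and leaves the other $k-k'$ objects at depth $0$ in a fixed location. This is a legal strategy. In the units before rescaling, the Searcher has budget $t$, and he must find at least $k'-\ell$ buried objects. Extend his strategy to configurations outside $\mathcal E$ in any way that respects this budget. By Lemma \ref{lem:oneH}(i), he wins with probability at most
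\[
\frac{e^{t-\theta(k'-\ell)}}{\pi^u(\mathcal E)}\lesssim k\,e^{-\varphi(\theta,\nu+1/k)},
\]
as required.

It remains to remove the factor $k$. This is harmless unless $k>k_0=\lceil m+(m+1)N^2\rceil$. In that case the Hider ties the objects into bundles of size $b=\lfloor k/k_0\rfloor$ and leaves the remainder at depth $0$. He has $k_1=\lfloor k/b\rfloor\in[k_0,2k_0]$ bundles, of which the Searcher may leave at most $\ell_1=\lfloor\ell/b\rfloor$. Since $\ell_1/(k_1+1)\le\ell/k$,
\[
\frac{\ell_1}{k_1-m}\le\frac\ell k+\frac{m+1}{k_1-m}\le\frac\ell k+\frac1{N^2}.
\]
By Lemma \ref{lem:J}, the exponent of the game with bundles is at least $J(\ell/k+N^{-2})\ge R-O(1)$. Applying the first part of the proof to that game gives the lemma.
\end{proof}

\subsection{The Searcher's strategy}

The Searcher has to meet his budget and his threshold together. We use the planar Poincar\'e--Miranda theorem \cite{Kulpa}: if $f_1$ and $f_2$ are continuous on a rectangle, $f_1$ is negative on the left side and positive on the right, and $f_2$ is negative on the bottom and positive on the top, then they have a common zero.

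\begin{lemma}
\label{lem:lower}
We have $\Vs\gtrsim e^{-R}$ and $V^\circ\gtrsim e^{-R^\circ}$.
\end{lemma}

\begin{proof}
The argument is the same in both models.

\medskip\noindent\textbf{Step 1: a list of prices.} There is a list $(\theta_a,\nu_a)$, $0\le a\le A$, with $A\le3M(m+3)$, $\theta_0=0$ and $\theta_A=3M/(\ell+1)$, such that
\begin{equation}
\label{eq:list}
0\le\theta_{a+1}-\theta_a\le\frac1{\ell+1},\quad |\nu_{a+1}-\nu_a|\le\frac1k,\quad \nu_ak\le m+1,\quad \varphi(\theta_a,\nu_a)\le R+2 .
\end{equation}
To construct it, for $t=0,\ldots,3M$ put $\theta^t=t/(\ell+1)$, and choose $\nu^t$ to minimize $\varphi(\theta^t,\cdot)$ to within $1$. The infimum is at most $m-\theta^t\ell$, so $\nu^tk\le m+1$. As $\Lambda$ is non-decreasing in $\theta$,
\[
\varphi(\theta^t,\nu^{t+1})\le\varphi(\theta^{t+1},\nu^{t+1})+1\le R+2 .
\]
By convexity, $\varphi(\theta^t,\cdot)\le R+2$ between $\nu^t$ and $\nu^{t+1}$. So we may move from $\nu^t$ to $\nu^{t+1}$ in at most $m+2$ steps of length at most $1/k$, and then raise $\theta^t$ to $\theta^{t+1}$.

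\medskip\noindent\textbf{Step 2: the strategy.} Let $K=\lceil8/(h_0-1)\rceil$ and $\eta=h/(nM)$. A \emph{probe} chooses $\lceil h/M\rceil$ locations uniformly at random and digs them to a common depth, chosen uniformly from $\{0,1/M,\ldots,1\}$. The Searcher proceeds as follows, making his random choices independently.
\begin{enumerate}
\item Dig every location to depth $\eta$ and make $K+2$ probes. Call a location \emph{live} if it is in none of the first $K$ probes.
\item Divide the locations into at most $N$ groups of size at most $2h$, and give each location one of $\lceil NM\rceil^2$ colors at random. A \emph{block} is the set of live locations with a given group and color. Number the blocks, including the empty ones, $0,\ldots,L-1$.
\item Choose $(u,v)$ uniformly from the grid $\{0,\ldots,LA\}\times\{0,\ldots,LM\}$. In each location of block $r$, apply the rule of Lemma \ref{lem:oneS} to the part below depth $\eta$, ignoring what the probes reveal. Use the parameters $(\theta_a,\nu_a)$ with $a=\st ur$, and $c=(1+\st vr)/h$.
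\end{enumerate}
All the random choices can be made at the start. The adaptive Searcher can therefore do all the digging required in a location during one visit, stopping if his budget runs out. The non-adaptive Searcher knows all the depths in advance, and gives up if they sum to more than $h$.

Fix a placement of the objects. A probe \emph{fits} a location of depth $d$ if its depth is $\lceil Md\rceil/M$ and, when $d>0$, it includes that location. This has probability at least $1/(NM(M+1))$, and such a probe costs at most $d+2h/M$. We allow fictitious empty locations as targets when there are not enough real ones.

Fewer than $NM$ locations are deeper than $\eta$, so they receive distinct colors with probability at least $1/2$. With probability $\gtrsim1$, this happens and the first $K$ probes fit the $K$ deepest locations. Fix such an outcome, and let $\delta\le1/K$ be the average depth of those $K$ locations. The probes then empty every location that is not live. The live locations have depth at most $\delta$ each and at most $1-K\delta$ in total. Each block has at most one location with objects below $\eta$.

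If the last two probes fit live locations, then the budget left for item 3 is at least
\[
h_1=h-(K+2)\delta-(2K+5)h/M .
\]
Since $K(h-1)\ge8$ and $M$ is large,
\begin{equation}
\label{eq:budget}
h_1-2\delta\ge1-K\delta+\frac{h-1}4,\qquad h_1-4\delta\ge h(1-K\delta)-\frac{(2K+5)h}M .
\end{equation}

\medskip\noindent\textbf{Step 3: a good grid point.} For a live location $i$, let $W_i,D_i,T_i,U_i$ be the quantities of Lemma \ref{lem:oneS} for the part below $\eta$. Write $\theta(i),\nu(i),c(i)$ for the parameters used there, and put $T=\sum T_i$ and $U=\sum U_i$. At the grid point $(u,v)$, let $Q_{u,v}$ be the product of the tilted laws, and let
\[
\bar\theta=\theta_{\st u0},\qquad \bar c=(1+\st v0)/h .
\]
Thus $\theta(i)\ge\bar\theta$ and $\bar c\le c(i)\le\bar c+1/h$. Put $x=2\ln(8L(A+1)(M+1))$ and $B=2\kappa x=O(\ln M)$. Let $\mathcal G_{u,v}$ be the event that
\begin{equation}
\label{eq:good}
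\sum_i\theta(i)U_i\ge\bar\theta\ell,\qquad h_1-4\delta-20B/\bar c\le T\le h_1,
\end{equation}
and that deleting at most two terms from $\sum U_i$ makes it at most $\ell$. We claim that
\begin{equation}
\label{eq:sum}
\sum_{u,v}Q_{u,v}(\mathcal G_{u,v})\ge\frac12 .
\end{equation}

For each live location and each of the $(A+1)(M+1)$ choices of parameters, draw an independent sample from the tilted law. These samples give, at every grid point, an outcome with law $Q_{u,v}$. It suffices to show that with probability at least $1/2$, one of these outcomes lies in its event $\mathcal G_{u,v}$.

By Lemma \ref{lem:oneS}(ii) and the Chernoff bound, a block of $s\ge1$ locations with parameter $c$ has total waste more than $sx/(c(h-1))$ with probability at most $(2e^{-x/2})^s$. So, with probability at least $3/4$, every sampled block has waste at most $sB/(2ch)\le B/c$.

On the right side of the grid, where $u=LA$, Lemma \ref{lem:oneS}(i) and (\ref{eq:list}) give
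\[
Q_{u,v}(U\ge\ell+1)\le e^{-\theta_A(\ell+1)}\,e^{(m+1)+(M+1)+m}\le e^{-M}.
\]
So, with probability at least $3/4$, we have $U\le\ell$ at all $LM+1$ points of that side. Suppose that both of these events occur.

Define two signs at each grid point. Let $f_1=1$ if $u>0$ and $U\le\ell$, and $f_1=-1$ otherwise. Let $f_2=1$ if $T\le h_1-2\delta-8B/\bar c$, and $f_2=-1$ otherwise. Then $f_1=-1$ on the left side and $f_1=1$ on the right. On the bottom $\bar c=1/h$, so the bound defining $f_2$ is negative and $f_2=-1$. On the top $\bar c=(M+1)/h$ and $T\le1-K\delta+NB/\bar c$. As $M$ is large, $(N+8)B/\bar c\le(h-1)/4$, so $f_2=1$ there by (\ref{eq:budget}).

Extend $f_1$ and $f_2$ bilinearly over each unit square. They have a common zero, so there is a unit square on whose corners each of them takes both signs. Choose a corner with $f_1=-1$, and let $\bar\theta$ and $\bar c$ refer to it. We check that its outcome lies in $\mathcal G_{u,v}$.

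At this corner either $\bar\theta=0$ or $U>\ell$, which gives the first condition in (\ref{eq:good}). Its outcome differs from that at any other corner in at most two blocks. One corner has $U\le\ell$, and each block has at most one non-zero $U_i$, so the deletion condition holds. Finally, the values of $\bar c$ at the other corners lie in $[\bar c/2,2\bar c]$. Hence at any corner a block contributes between $0$ and $\delta+2B/\bar c$ to $T$, and the values of $T$ at two corners differ by at most $2\delta+4B/\bar c$. Comparison with a corner where $f_2=1$ gives $T\le h_1$. Comparison with a corner where $f_2=-1$ gives $T\ge h_1-4\delta-20B/\bar c$. This proves (\ref{eq:sum}).

\medskip\noindent\textbf{Step 4: undoing the tilt.} The grid has $N^{O(1)}$ points, so $Q_{u,v}(\mathcal G_{u,v})\gtrsim1$ for some $(u,v)$. The Searcher picks this point with probability $\gtrsim1$. By Lemma \ref{lem:oneS}(i), the logarithm of the density of the true law with respect to $Q_{u,v}$ is at least
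\[
\sum_i\big[\theta(i)U_i-\nu(i)W_i-\Lambda(\theta(i),\nu(i))\big]+\sum_ic(i)(T_i-hD_i).
\]
We bound this on $\mathcal G_{u,v}$. The blocks use at most two consecutive entries of the list; let $(\theta_a,\nu_a)$ be the one with the larger value of $\Lambda$. By (\ref{eq:list}) and (\ref{eq:good}), the first sum is at least
\[
(\theta_a\ell-1)-(\nu_ak+1)-n\Lambda(\theta_a,\nu_a)\ge-R-4 .
\]
By (\ref{eq:budget}), (\ref{eq:good}) and $\bar ch\le2M$, the second sum is at least
\[
\bar cT-\bar ch(1-K\delta)-1\ge-20B-2(2K+5)-1 .
\]
Since $B=O(\ln N)$, the true probability of $\mathcal G_{u,v}$ is $\gtrsim e^{-R}$.

The last two probes are independent of the outcome of item 3. Given $\mathcal G_{u,v}$, they fit the locations of the deleted terms with probability $\gtrsim1$. The Searcher then digs at most $h$ in total and leaves at most $\ell$ objects, so he wins.
\end{proof}

Since $\Vs\le V$, Lemmas \ref{lem:upper} and \ref{lem:lower} prove Theorem \ref{thm:R}.

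\section{More explicit results}
\label{sec:explicit}

We now evaluate the exponent $R$, and then compare it with $R^\circ$.

\begin{proof}[Proof of Theorem \ref{thm:piles}]
Let $L$ be the number of indices with $p_i<1$, so that $1\le L\le m$. Put $\tau(g)=(n-1)g/(h-g)$. Then $\tau(p_i)=i$ for $i\le L$, and $(n-1)\Lambda[f]=\int_0^1f\,d\tau$. If $f$ is non-increasing and $0\le f(g)\le\ln(1/g)$, then comparing the sum with the integral gives
\[
0\le(n-1)\Lambda[f]-\sum_{i\le L}f(p_i)\le\int_0^{p_1}\ln(1/g)\,d\tau(g)\le1+\ln(n/h).
\]
The last step holds because $\tau$ is convex and $\tau(p_1)=1$. Consequently $\prod_ip_i\ge e^{-m}$, and uniformly in $\theta$ and $\nu$,
\[
n\Lambda(\theta,\nu)=\sum_{i\le L}S_{\theta,\nu}(p_i)+O(\ln N).
\]

For $\theta>0$ and $i\le L$, the function $\psi_i(w)=-\ln(p_i+(1-p_i)e^{-\theta w})$ is increasing, bounded and concave, with $\psi_i(0)=0$. So $\sum_iS_{\theta,\nu}(p_i)$ is the sum of $\max\{0,d-\nu\}$ over all the increments $d=\psi_i(w+1)-\psi_i(w)$. It follows that $\inf_\nu\{\nu k+\sum_iS_{\theta,\nu}(p_i)\}$ is the sum of the $k$ largest increments. This is also the maximum of $\sum_i\psi_i(w_i)$ subject to $\sum_i w_i=k$. Writing $U_i=w_i(1-\xi_i)$ and $U=\sum_iU_i$, we conclude that
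\[
e^{-R}\approx\min_w\chi(w),\qquad\text{where}\quad\chi(w)=\inf_{\theta\ge0}e^{\theta\ell}\,\E e^{-\theta U}.
\]
The event in the theorem is $U\le\ell$, and $\Prob(U\le\ell)\le\chi(w)$ by the Chernoff bound. By Theorem \ref{thm:R}, it remains to show that $\Prob(U\le\ell)\gtrsim\chi(w)$ for every $w$.

For $0\le u\le L\lceil m+1\rceil$, let $Q_u$ be obtained by tilting each $U_i$, $i\le L$, by $e^{-\theta(i)U_i}$, where $\theta(i)=\st u{i-1}/(\ell+1)$. Let $\bar\theta=\min_i\theta(i)$, and let $\mathcal G_u$ be the event that
\[
\sum_i\theta(i)U_i\ge\bar\theta\ell\qquad\text{and}\qquad U-\max_iU_i\le\ell .
\]
Couple these laws as before, so that consecutive outcomes differ in at most one coordinate. The last outcome has $U>\ell$ with probability at most $e^{-m-1}/\prod_ip_i<1/2$. If $u^*$ is the first index with $U\le\ell$, then $\mathcal G_u$ holds at $u=\max\{u^*-1,0\}$. Hence $Q_u(\mathcal G_u)\gtrsim1$ for some $u$. With $\theta=\bar\theta+1/(\ell+1)$, undoing the tilt gives
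\[
\Prob(\mathcal G_u)\ge Q_u(\mathcal G_u)\,e^{\theta\ell-1}\,\E e^{-\theta U}\gtrsim\chi(w).
\]
On the other hand, by independence,
\[
\Prob(\mathcal G_u)\le\sum_{i\le L}\Prob(U-U_i\le\ell)\le\sum_{i\le L}\frac{\Prob(U\le\ell)}{p_i}\le mN\,\Prob(U\le\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Put $\alpha=j/k$. For $g<\alpha$ we have $-\Psi_{1-\alpha}'(g)=(\alpha-g)/(g(1-g))$. Integration by parts and partial fractions give
\[
J(\ell/k)=n\int_0^\alpha\frac{\alpha-g}{(1-g)(h-g)}\,dg=nI(\alpha,h).
\]
If $k\ge2m$, then $\ell/(k-m)-\ell/k\le2m/k\le1$. So Lemma \ref{lem:J} gives $R=nI(\alpha,h)+O((N^2/k)\ln(k/m))$, and Theorem \ref{thm:R} gives the estimate for $\ln V$.

Now let $k\ge N^2$. If $N\ge2\kappa$, then $k\ge2m$ and the error is $O(\ln N)$. If $N<2\kappa$, then $R$ and $nI(\alpha,h)$ are both $O(1)$. In either case $V\approx e^{-nI(\alpha,h)}$. The last assertion follows because $hI(\alpha,h)\to\alpha+(1-\alpha)\ln(1-\alpha)$ as $h\to\infty$, uniformly in $\alpha$.
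\end{proof}

By Theorem \ref{thm:R}, the right to return to a location is worth at most a polynomial factor to the Searcher. The right to react to what he finds can be worth much more.

\begin{proposition}
\label{prop:adapt}
Let $h_0\le h<n$.
\begin{enumerate}[(i)]
\item For all $j$ and $k$, $\ln(V/V^\circ)=O(\ln N+n/h^2)$. In particular $V^\circ\approx V$ if $h\ge\sqrt n$.
\item If $h$ is fixed, $j=k$, $n\to\infty$ and $k/n\to\gamma\in(0,1/(h-1))$, then $V/V^\circ$ grows exponentially in $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $0\le f(g)\le\ln(1/g)$. Clearly $\Lambda[f]=\frac1h\int f+O(h^{-2})$. By Jensen's inequality, and because $e^x-1-x$ increases for $x\ge0$,
\[
0\le\Lambda^\circ[f]-\frac1h\int_0^1f\le\int_0^1\Big(g^{-1/h}-1-\frac{\ln(1/g)}h\Big)dg=\frac1{h(h-1)} .
\]
Hence $R^\circ=R+O(n/h^2)$, and Theorem \ref{thm:R} applies.

(ii) With $x=e^{-\nu}$, we have
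\[
\max\Big\{0,\ln\frac x{g+e^{-\theta}}\Big\}\le S_{\theta,\nu}(g)\le\max\Big\{0,\ln\frac xg\Big\}.
\]
The upper bound gives $\Lambda[S_{\theta,\nu}]\le\ln(1+x/(h-x))$. The lower bound gives $\int_0^1e^{S_{\theta,\nu}/h}\ge1+x/(h-1)-\kappa e^{-\theta/\kappa}$. Since $\ell=0$, we may let $\theta\to\infty$ to obtain
\[
\frac Rn\le\min_{0<x\le1}\Big\{\frac kn\ln\frac1x+\ln\Big(1+\frac x{h-x}\Big)\Big\},\qquad
\frac{R^\circ}n\ge\min_{0<x\le1}\Big\{\frac kn\ln\frac1x+\ln\Big(1+\frac x{h-1}\Big)\Big\}.
\]
Replace $k/n$ by $\gamma$. The first function in braces has its unique minimum at $x=\gamma h/(1+\gamma)<1$. The second is larger than the first for $x<1$ and equal to it at $x=1$, so its minimum is strictly larger. Thus $\liminf(R^\circ-R)/n>0$.
\end{proof}

\section{Conclusion and variants}

Although exact solutions of the caching game are irregular, for $h\ge h_0>1$ the irregularity is confined to a polynomial factor. What remains is the allocation problem of Theorem \ref{thm:piles}, in which each additional pile is more exposed than the one before. The Hider can attain this bound with piles whose size grows with the amount of earth separating them from the pile above or from the surface. The Searcher can attain it in a single pass through the locations.

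We have made no attempt to optimize the power of $N$. Finding the true power would be the next step towards an asymptotically exact value, and it may be different for $V$ and $\Vs$. Our constants also deteriorate as $h_0$ decreases to $1$, in part because the Searcher pays for rounding errors out of his spare budget $h-1$. For $j=k$ and $h=1$, the expression in Theorem \ref{thm:piles} is the exact value \cite{CL}. This suggests that some form of the theorem may hold for all $h\ge1$, but we have not proved this.

Finally, one could let the locations differ in how hard they are to dig, or give the objects different worth. Lemmas \ref{lem:upper} and \ref{lem:lower} use the single-location strategies only through the properties listed in Lemmas \ref{lem:oneH} and \ref{lem:oneS}, so the same approach may apply to these variants.

\end{document}
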